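\documentclass[12pt]{extarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\ee}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\textbf{The Sample Size Threshold for Moving Average\\ Random Fields with Gaussian Coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In dimension $d\ge2$, the autocovariances of a generic moving average random field determine its coefficients up to sign and reversal. We find how many observations are needed to recover them when the order is large. Let the $m^d$ coefficients be i.i.d.\ centered Gaussian, let the driving noise be Gaussian, and observe one realization on a cube of side $n$. As $m\to\infty$, the coefficients can be estimated with vanishing relative mean square error, up to sign and reversal, if and only if $n/m\to\infty$. This holds with or without a known, bounded amount of white observation noise. In the plane the result depends on the sharp edge of the coefficient array. If the standard deviations taper to zero along a Lipschitz profile and observation noise is present, then $o(m^2\log m)$ observations give no asymptotic improvement over the zero estimator. The proof combines a local Lefschetz theorem with a multiscale synchronization of phases.
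\end{abstract}

\section{Introduction}

Moving average random fields are a basic model for textures and other lattice data. A field of order $q=(m-1,\dots,m-1)$ on $\ZZ^d$ has the form
\[
Y_t=\sum_{k\in[0,q]}a_kZ_{t-k},\qquad t\in\ZZ^d,
\]
with $m^d$ real coefficients $a_k$. We observe
\[
X_t=Y_t+\varsigma Z'_t,\qquad t\in\{1,\dots,n\}^d,
\]
where all $Z_t,Z'_t$ are independent standard Gaussians and $\varsigma\in[0,1]$ is known. The pure moving average model is the case $\varsigma=0$.

The law of the data depends on $a$ only through the autocovariance function $\gamma_a$. Am\'endola and Pham \cite{AP} studied the algebraic variety parametrized by $a\mapsto\gamma_a$. For $d=1$ a generic projective fiber has $2^{m-1}$ points. For $d\ge2$ a generic $a$ is determined up to sign and the reversal $a'_k=a_{q-k}$, because its moving average polynomial is irreducible. That statement concerns exact autocovariances. It leaves open how large the window must be, compared with the filter, before the coefficients can be recovered from data.

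We answer this question for typical coefficients. Let the $a_k$ be independent $N(0,m^{-d})$ variables, independent of the noise, so that $\EE|a|^2=1$. Define
\begin{equation}\label{eq:risk}
\mathcal R(m,n)=\inf_{\hat a}\ \EE\min_{b\in\{\pm a,\pm a'\}}|\hat a-b|^2,
\end{equation}
where $\hat a$ runs over all estimators. Theorem~\ref{thm:main} states that for $d\ge2$,
\[
\exp\big(-5(n/m)^d\big)\le\mathcal R(m,n)\le C\big((m/n)^c+m^{-c}\big),
\]
with $c,C>0$ depending only on $d$. So at large orders, any prescribed accuracy is reached with a number of observations per coefficient that does not grow with the order. This cannot be deduced from a stability bound for the map $\gamma_a\mapsto a$.

\begin{example}
Delete the layer $k_1=m-1$ from $a$ and shift the rest by one step in the first coordinate. The resulting filter $b$ is asymptotically orthogonal to $a$ and $a'$, but $\EE|\gamma_a-\gamma_b|^2=O(1/m)$. For $n\ge2m$, the squared error of the empirical autocovariances has order $(m/n)^d$. An argument using only the size of that error therefore needs about $m$ observations per coefficient.
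\end{example}

Earlier work on estimation treats fixed orders: see \cite{YB} for likelihood asymptotics under invertibility, and \cite{AP,AR} for the algebraic degrees of the estimating equations. Recovering $a$ from $\gamma_a$ is also the Fourier phase retrieval problem, where generic uniqueness goes back to \cite{BS,Hayes}. Its ill-conditioning, especially for smooth objects, is analyzed in \cite{BEGM}, and a feasibility criterion based on mutual information is proposed in \cite{EE}. Our local step makes the separation of zero sets in \cite{LFB} quantitative. Local estimates are joined by phase synchronization in \cite{IPSV}, for different measurements, and we borrow averaging over paths from \cite{AMMSS}. By \cite{AMMSS}, continuous phases on $\ZZ^2$ cannot be synchronized from nearest neighbor comparisons with a fixed amount of independent noise. We get around this obstruction by using long range correlations that the edge of the array $(a_k)$ creates in the frequency domain.

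Section~2 introduces a limit model for large orders and controls its dependence. In Section~3 we recover the transfer function on small frequency blocks, up to a phase and conjugation. Section~4 joins the blocks with errors that are summable over all scales. Section~5 contains the main theorem. There we also show that for tapered variances, $d=2$ and $\varsigma>0$, a logarithmic factor in the sample size is necessary (Theorem~\ref{thm:taper}).

We write $\ee(x)=\exp(2\pi ix)$ and denote the $i$th unit vector by $\one_i$. Matrices carry the Frobenius norm $|\cdot|$, and $\|f\|_2=(\EE|f|^2)^{1/2}$. The group $O(2)$ acts on $\CC=\RR^2$, and $J\in O(2)$ is complex conjugation. Unless stated otherwise, $d\ge2$ and the constants in $c$, $C$, $O(\cdot)$ and $\lesssim$ depend only on $d$.

\section{Fields of Large Order}

\subsection{The data and their limit}

The rescaled transfer function is
\[
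g(z)=\sum_{k\in[0,q]}a_k\,\ee\big((k-q/2)\cdot z/m\big).
\]
On $\RR^d$ put $F=|g|^2$. There $g(-u)=\overline{g(u)}$, and reversing $a$ conjugates $g$.

Our construction has one free parameter, a large even integer $L_0$. Put $R=5000dL_0$. The numbers $1/\delta$ and $H$ will be powers of $R$, with positive integer exponents that depend only on $d$ and are fixed in Section~3. Assume $n\ge2H^2m$. Fix a real $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi^2=1$, and set
\[
\Xi_\nu(u)=(Hm)^{-d/2}\sum_t\chi\Big(\frac t{Hm}\Big)X_{t+2\nu Hm\one_1}\,\ee(t\cdot u/m),\qquad0\le\nu<H.
\]
Given $a$, these $H$ processes are independent. Let $\phi(v)=H^{d/2}\int\chi(x)\ee(Hx\cdot v)\,dx$. By the spectral representation and Poisson summation, they have the law of
\begin{equation}\label{eq:xi}
\Xi_\nu(u)=\int\phi(u-v)\big(F(v)+\varsigma^2\big)^{1/2}\,d\mathcal Z_\nu(v).
\end{equation}
Here the integral is over $(\RR/m\ZZ)^d$, the kernel $\phi$ is periodized, and the $\mathcal Z_\nu$ are independent Hermitian white noises. For $u\in\delta\ZZ^d$ define
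\begin{equation}\label{eq:data}
\hat F(u)=\avg_\nu|\Xi_\nu(u)|^2-\varsigma^2+H^{-1}\xi(u),\qquad\tilde g(u)=g(u)+H^{-1}\xi'(u).
\end{equation}
The $\xi(u)$ and $\xi'(u)$ are independent standard real and complex Gaussians, which we call the dither. The estimator uses only $\hat F$. Such randomization does not change the infimum in \eqref{eq:risk}. We call this setup the \emph{finite model}.

\begin{definition}
The \emph{limit model} is given by \eqref{eq:xi} and \eqref{eq:data}, with circular complex white noises $\mathcal Z_\nu$ on $\RR^d$ and with
\[
g(z)=\int_{[-1/2,1/2]^d}\ee(t\cdot z)\,d\zeta(t)
\]
for a further independent circular complex white noise $\zeta$.
\end{definition}

The limit model is stationary, and the values of $g$ on any real translate of $\ZZ^d$ are i.i.d. Since $\int|\phi|^2=1$ and $\int|v||\phi(v)|^2dv\lesssim1/H$, it satisfies
\begin{equation}\label{eq:noise}
\|\hat F(u)-F(u)\|_2\lesssim H^{-1/2}.
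\end{equation}

Let $\lambda_*=\lfloor m^{c_*}\rfloor$, where $0<c_*\le1/6$ is fixed in Section~5. For $i=1,2$ define the slab
\[
\mathcal S_i=\{u\in(-m/2,m/2)^d:\ m/\lambda_*\le u_i\le m/2-m/\lambda_*\}.
\]

\begin{lemma}\label{lem:transfer}
There is $c_1\in(0,1/10)$, independent of $c_*$, with the following property for large $m$. If $L_0\le L\le m^{c_1}$ and $x\in\mathcal S_i\cap\ZZ^d$, then the law of $(\hat F,\tilde g)(x+u)$, $|u|_\infty\le4R+2L$, is within $m^{-1/4}$ in total variation of its law in the limit model.
\end{lemma}

\begin{proof}
Cut $[0,q]$ into boxes with sides of order $\sqrt m$. The sums $\sum a_k\ee((k-q/2)\cdot x/m)$ over these boxes are independent Gaussians. Each has the variance of the mass that $\zeta$ gives to the corresponding box in $[-1/2,1/2]^d$. A geometric sum in coordinate $i$ shows that its pseudovariance is $O(\lambda_*/\sqrt m)$ times its variance. Coupling box by box, we make $g(x+v)$ in the finite model and $g(v)$ in the limit model differ by $O((\lambda_*+|v|)/\sqrt m)$ in $L^2$.

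The noises $\mathcal Z_\nu$ can be identified for $|v|\le m^{1/6}$, and $\phi$ decays rapidly. Before the dither is added, corresponding variables thus differ by $O(m^{-1/3})$ in $L^1$. After it is added, the total variation distance is $O(H(L/\delta)^dm^{-1/3})\le L^Cm^{-1/3}$.
\end{proof}

\subsection{Local variables}

Let $L\ge L_0$ be even. An \emph{$L$-block} is a cube $jL+[0,L)^d$ with $j\in\ZZ^d$. A \emph{bond} is a pair of adjacent blocks. A \emph{tube} consists of at most $L^C$ consecutive blocks in a coordinate direction. A random variable is \emph{local} to a block or tube if it is a function of $(\hat F,\tilde g)$ within sup-distance $4R+L$ of it.

At scale $L$, a quantity is \emph{negligible} if it is $O_A(L^{-A})$ for every $A$, uniformly in $L_0\le L$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. All variables below have moments of every order bounded by powers of $L$, so such complements can be ignored in expectations. Put
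\[
\Lambda(L)=\exp\sqrt{\log L}.
\]
We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le\Lambda(L)^Cy$. For random variables this is required to hold w.o.p.

\begin{lemma}\label{lem:dep}
In the limit model, consider at most $L^C$ variables $f_j$ with values in a Euclidean space. Suppose they are local to distinct blocks, or to parallel tubes with distinct cross sections. Put $v=\sum\EE|f_j|^2$ and $\Sigma=\sum(f_j-\EE f_j)$. Up to negligible additive terms,
\begin{enumerate}[(i)]
\item $\EE|\Sigma|^2\le(\log L)^Cv$;
\item if all $|f_j|\le b$ w.o.p., then $|\Sigma|\le(\log L)^C(\sqrt v+b)$ w.o.p.
\end{enumerate}
The same holds in the finite model for blocks inside one slab, if $m^{c_1/2}\le L\le m/\lambda_*^2$.
\end{lemma}

\begin{proof}
After splitting the family into boundedly many parts, we may assume that the windows on which the $f_j$ depend remain disjoint when enlarged by $L$.

Let $D=\lceil\log L\rceil$ and cut $[-1/2,1/2]$ into $L$ equal bands. For $j\in\ZZ$ let $\mathcal V_j$ consist of the functions $\ee(jLt)p(t)$, where $p$ is a polynomial of degree at most $D$ on each band. Expand in the Legendre polynomials of each band and apply Parseval's identity. This shows that the projections onto the $\mathcal V_j$ sum to at most $(D+1)^2I$. To a block we attach the tensor product of these spaces. For a tube we use all of $L^2[-1/2,1/2]$ in its long direction.

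For $u$ in the enlarged window, $t\mapsto\ee(t\cdot u)$ is within $C^D/D!$ of the attached space, by Taylor's formula. On each window replace this function by its projection, and truncate $\phi$ at distance $L$. The variables without dither change negligibly in $L^1$. Hence the joint law with dither changes negligibly in total variation.

Now $f_j$ depends only on a projection $P_j$ of the Gaussian noise $(\zeta,\mathcal Z_\nu,\xi,\xi')$, and $\sum P_j\le\kappa I$ with $\kappa=D^C$. Under this condition, the Gaussian Brascamp--Lieb inequality \cite[Theorem~1]{CDP} states that
\[
\EE\prod h_j\le\prod(\EE h_j^\kappa)^{1/\kappa}
\]
for nonnegative functions $h_j$ of the respective projections. It extends to infinite dimensions by approximation. For scalar $f_j$ bounded by $b$ we obtain
\[
\EE e^{s\Sigma}\le e^{\kappa s^2v}\qquad\text{for }|s|\le1/(2\kappa b).
\]
Letting $s\to0$ gives (i), and Markov's inequality gives (ii). Unbounded variables are truncated first. For vectors, (i) holds coordinatewise. For (ii), take an independent standard Gaussian vector $\Gamma$ and apply the scalar case to $\langle f_j,\Gamma\rangle$, conditionally on $\Gamma$. This changes $b$ and $\sqrt v$ by logarithmic factors w.o.p. It suffices because, given $\Sigma$, we have $|\langle\Sigma,\Gamma\rangle|\ge|\Sigma|/2$ with probability at least $1/2$.

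In the finite model use bands of between $M$ and $2M$ consecutive indices, where $M=\lfloor m/L\rfloor\ge\lambda_*^2$. Markov's polynomial inequality gives $\sup|p|^2\lesssim D^2M^{-1}\sum_k|p(k)|^2$ on a band. Parseval's identity is replaced by the large sieve \cite{Mont}: for points $x_j$ that are $L/m$ apart modulo one, and $k$ in a band,
\[
\sum_j\Big|\sum_kb_k\ee(kx_j)\Big|^2\le(2M+m/L)\sum_k|b_k|^2 .
\]
So the projections again sum to at most $D^CI$.

Since $a$ is real, we need the projection onto $\mathcal V+\overline{\mathcal V}$, where $\mathcal V$ is the space of a block in $\mathcal S_i$. Summation by parts in coordinate $i$ bounds the cosine of the angle between $\mathcal V$ and $\overline{\mathcal V}$ by $D^C\lambda_*/M\le1/2$. Therefore $P_{\mathcal V+\overline{\mathcal V}}\le2(P_{\mathcal V}+P_{\overline{\mathcal V}})$. Finally, $\mathcal Z_\nu$ is a circular white noise on $0<v_i<m/2$, and the rest of the proof is unchanged.
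\end{proof}

\begin{lemma}\label{lem:cov}
In the limit model, let $f_0,f_0'$ be centered, local to a block and valued in the same Euclidean space, with $\|f_0\|_2,\|f'_0\|_2\prec1$. Let $f'_j$ be the translate of $f'_0$ by $j$ blocks in a coordinate direction. There is a number $\mu\prec1$ such that
\[
\EE\langle f_0,f'_j\rangle=\mu/j+O_\prec(j^{-2}),\qquad1\le j\le L^3.
\]
\end{lemma}

\begin{proof}
We may assume $j\ge C$ and localize as in the previous proof. The two variables then interact only through $\zeta$. Let $p,p'\in\mathcal V_0$ have norm at most one, with values in any Hilbert space. Folding the bands onto each other gives
\[
\int\ee(jLt)\langle p'(t),p(t)\rangle\,dt=\int_0^1\ee(js)P(s)\,ds=\frac{P(1)-P(0)}{2\pi ij}+O(D^Cj^{-2}).
\]
Here $P$ is a polynomial of degree at most $2D$ with $\int_0^1|P|\le1$. We integrated by parts twice and used that $P,P',P''$ are $O(D^C)$ on $[0,1]$.

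In particular, the cosine of the angle between the two Gaussian subspaces is $O(D^C/j)$. The Wiener chaoses of order at least two therefore contribute $O_\prec(j^{-2})$. By stationarity, the first chaos of $f'_j$ has kernel $\ee(jLt)p'$ with $p'$ independent of $j$. The display gives its contribution.
\end{proof}

A variable is \emph{observable} if it depends only on $\hat F$. A \emph{frame} is an $O(2)$-valued function $\sigma$ with $\sigma(\hat F,s\tilde g)=s\,\sigma(\hat F,\tilde g)$ for all $s\in O(2)$. Our frames will be minimizers of invariant criteria. Ties can be broken equivariantly, because $O(2)$ acts freely on almost every value of $\tilde g$ on a block.

The law of $(\hat F,\tilde g)$ is invariant under $O(2)$ in the limit model, and under $J$ in the finite model. So if $\sigma,\sigma'$ are frames and $G$ is observable, then in both models
\begin{equation}\label{eq:sym}
\EE[\sigma G\sigma'^{-1}]\ \text{ commutes with $J$, and hence is symmetric.}
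\end{equation}

\begin{definition}
Fix a coordinate direction and write the integer points of a block $j$ as $(x,r)$, where $r\in\ZZ^{d-1}$ labels the rows. The \emph{edge statistics} of a function $f$ are
\[
S_j(f)(r)=L^{-1/2}\sum_x(-1)^xf(x,r),\qquad S'_j(f)(r)=L^{-1/2}\sum_x(-1)^xf(x+\tfrac12,r).
\]
For such vectors put $|S|^2=\avg_r|S(r)|^2$ and $[S,S']=2\avg_rS(r)S'(r)^\top\in\RR^{2\times2}$. The squared \emph{block norm} $\|f\|_{[j]}^2$ is the average of $|f|^2$ over the integer points of the block, plus the sum of $|S_j(f)|^2+|S'_j(f)|^2$ over all $d$ directions.
\end{definition}

\begin{example}\label{ex:edge}
In the limit model the rows of $\tilde g$ are independent, and
\[
(-1)^{x-x'}\,\EE\,\tilde g(x,r)\overline{\tilde g(x'+\tfrac12,r)}=\frac1{\pi(x'+\frac12-x)}.
\]
If $j'$ is the block after $j$, then $\EE[S_j(\tilde g),S'_{j'}(\tilde g)]=\big(\frac{2\log2}\pi+O_\prec(1/L)\big)I$. The correlation between adjacent blocks does not decay as the blocks grow.
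\end{example}

\section{Local Identifiability}

In this section we work in the limit model. Put
\[
f^*(z)=\overline{f(\bar z)},\qquad\omega(z)=\exp\Big(\pi\sum_i|\im z_i|\Big),\qquad Q(r)=\{z:|\re z_i|,|\im z_i|<r\ \text{for all }i\}.
\]
The variance $v(z)=\EE|g(z)|^2$ satisfies $R^{-d}\omega^2\lesssim v\le\omega^2$ on $Q(4R)$.

We choose $1/R\gg\tau_1\gg\dots\gg\tau_5\gg\delta\gg1/H$ in this order. Each is a sufficiently high integer power of its predecessor, with exponent depending only on $d$. A \emph{grid point} has all coordinates in $\tau_2(\ZZ+i(\ZZ+\frac12))$. A \emph{grid line} is obtained by letting one coordinate of a grid point range over $\CC$. A coordinate is \emph{nearly real} if its imaginary part is $\pm\tau_2/2$. Let $w=\lfloor\sqrt R\rfloor$ and $\epsilon=R^{-1/5}$.

\begin{lemma}\label{lem:generic}
With probability $1-O(R^{-2})$ the following hold.
\begin{enumerate}[(a)]
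\item $|g|\le R\omega$ on $Q(4R)$, and $|g(0)|\ge1/R$.
\item $|g|+|\nabla g|\ge\tau_1\omega$ on $Q(R)$.
\item In $Q(R)$ we have $|g|\ge\tau_3\omega$ at grid points. On grid lines in direction $i$, both $|g|+|\partial_ig|$ and $|g|+|g^*|$ are at least $\tau_3\omega$.
\item At each grid point $z\in Q(R)$ with $z_i$ nearly real, $\avg_{1\le t\le w}|g(z+t\one_i)|^2$ lies between $(1-\epsilon)v(z)$ and $(1+\epsilon)v(z)$.
\item $|\hat F-F|\le\delta$ on $\delta\ZZ^d\cap[-3R,3R]^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Gaussian moments, the mean value inequality and the bounded density of $g(0)$. Given (a), Cauchy's estimates bound the first two derivatives by $CR\omega$ on $Q(3R)$.

Restrict the spectral integral to a corner cube of side $1/R$ on which $|\ee(t\cdot z)|\gtrsim\omega(z)$. This shows that $(g,\nabla g)(z)/\omega(z)\in\CC^{d+1}$ has covariance at least $R^{-C}I$. If (b) fails, this vector is $O(R\tau_1)$ at a point of a $\tau_1$-net. That has probability at most $R^C\tau_1^{-2d}\tau_1^{2d+2}$.

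The pair $(g(z),g(\bar z))$ has covariance eigenvalues $v(z)\pm1$, and $v-1\gtrsim\tau_2^2v$ on grid lines. The same argument, with a $\tau_3$-net on each line, bounds the failure probability of (c) by $\tau_2^{-C}\tau_3^2$.

For real $z_i$ the variables in (d) are i.i.d., so the relative error exceeds $\epsilon/2$ with negligible probability. Moving $z_i$ by $\tau_2/2$ changes the average by $O(R^2\tau_2\omega^2)$. Part (e) follows from \eqref{eq:noise} and a union bound.
\end{proof}

Let $\mathcal N$ be the zero set of $g$, and put $R_1=R/(200d)=25L_0$. The next lemma is a local substitute for irreducibility. Its proof adapts Bott's approach \cite{Bott} to the Lefschetz theorem.

\begin{lemma}\label{lem:lefschetz}
Under (a) and (b), the set $\mathcal N\cap Q(R_1)$ lies in a single connected component of $\mathcal N\cap Q(R/2)$.
\end{lemma}

\begin{proof}
Let $\Phi=g\exp(\sum z_i^2/R+b\cdot z)$ with $|b|\le1/R$. By (b), $\Phi$ has no critical point on $\mathcal N\cap Q(R)$. Its other critical points solve $\nabla g/g+2z/R=-b$. By Sard's theorem we can choose $b$ so that they are nondegenerate.

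Write $|\Phi|=E\,|g|/\omega$. For $z=x+iy\in Q(R)$,
\[
\log E=\sum_i\big((x_i^2-y_i^2)/R+\pi|y_i|\big)+O(1).
\]
Hence $|\Phi|\le e^{R/40}$ on $Q(R_1)$, while $E\gtrsim e^{R/16}$ on $Q(R)\setminus Q(R/4)$. At a point of the latter set with $|\Phi|\le e^{R/40}$, the ratio $|g|/\omega$ is exponentially small. There (b) gives $|\nabla\Phi|\ge E\tau_1/2\ge e^{R/40}$.

Follow the negative gradient flow of $|\Phi|^2$ from a point of $Q(R_1)$. Per unit of arc length, $|\Phi|$ decreases at rate $|\nabla\Phi|$. The trajectory therefore has length at most one outside $Q(R/4)$, and it stays in a compact subset of $Q(R/2)$. It converges either to a point of $\mathcal N$ or to one of finitely many critical points.

At a critical point, the Hessian of $|\Phi|^2$ is the real part of a nondegenerate complex quadratic form. Its stable manifold thus has real codimension $d\ge2$. Removing these manifolds leaves $Q(R_1)$ connected. On what remains, the limit of the flow is a continuous map to $\mathcal N\cap Q(R/2)$, since near $\mathcal N$ the remaining length is bounded by a multiple of $|\Phi|$. This map fixes $\mathcal N\cap Q(R_1)$.
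\end{proof}

\begin{proposition}\label{prop:local}
For each $L_0$-block $j$ there are a local observable function $W_j$ with $\|W_j\|_{[j]}\le\Lambda(L_0)$ and a local frame $\sigma_j$ such that
\[
\EE\|\sigma_jW_j-\tilde g\|_{[j]}^2\lesssim L_0^{-2/5}.
\]
\end{proposition}

\begin{proof}
By stationarity take $j=0$. Consider the holomorphic functions $f$ on $Q(4R)$ that satisfy $|f|\le R\omega$ and the upper bounds in (d). This class is compact and invariant under $f\mapsto f^*$. Choose, measurably, a member $f$ that minimizes the maximum of $\big||f|^2-\hat F\big|$ over the points in (e).

Assume (a)--(e). Then $|ff^*-gg^*|\lesssim R^2\delta$ on $[-3R,3R]^d$, and $|ff^*-gg^*|\le2R^2\omega^2$ on $Q(4R)$. Apply the two-constants theorem in each variable, on the upper and lower half squares. This gives
\begin{equation}\label{eq:close}
|ff^*-gg^*|\le CR^2\delta^c\omega^2\le\tau_5\omega^2\quad\text{on }Q(R).
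\end{equation}

\emph{Step 1: one of $f,f^*$ is small on $\mathcal N$.} Let $z\in\mathcal N\cap Q(R/2)$ and $s=\tau_1^2$. By (b), the part of $\mathcal N$ within distance $s$ of $z$ lies on a holomorphic graph in $\mathcal N$, of bounded slope, over a ball of radius $3s$ in $d-1$ of the coordinates.

Suppose that each of $|f|$ and $|f^*|$ exceeds $\tau_4\omega$ somewhere on that part. The function $\log(|f|/2R\omega(z))$ is nonpositive and plurisubharmonic on the graph. By the mean value inequality, its average over the concentric ball of radius $s$ is at least $C\log\tau_4$. The same holds for $f^*$. This contradicts \eqref{eq:close}. So one of $|f|,|f^*|$ is at most $\tau_4\omega$ on that whole part.

The two cannot both be this small within distance $s/2$ of $z$. Indeed, this smaller part contains a point of a grid line. There $|\nabla(gg^*)|=|g^*||\nabla g|\ge\tau_1\tau_3\omega^2$, whereas we would have $|\nabla(ff^*)|\lesssim R\tau_4\omega^2$. This contradicts \eqref{eq:close} and Cauchy's estimate.

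The choice between $f$ and $f^*$ is therefore locally constant on $\mathcal N\cap Q(R/2)$. On $\RR^d$ we have $f^*=Jf$. By Lemma~\ref{lem:lefschetz} we may thus assume that $|f|\le\tau_4\omega$ on $\mathcal N\cap Q(R_1)$.

\emph{Step 2: division.} Consider a grid line inside $Q(R_1)$. By (c), the zeros of $g$ on it are simple. They are at distance at least $c\tau_3/R$ from each other and from the grid points, so there are at most $\tau_3^{-3}$ of them. The residues of $f/g$ are at most $\tau_4/\tau_3$.

Subtracting the principal parts gives a holomorphic function $h$ on the line. Outside discs of radius $\tau_3^2$ about the zeros, and in particular at grid points,
\begin{equation}\label{eq:h}
|h-f/g|\le R^{-3}.
\end{equation}
Outside these discs we also have $|g|\ge\tau_3^4\omega$ in $Q(R_1-1)$, by (c) and Rouch\'e's theorem. The maximum principle gives $|h|\le R^C$ in $Q(R_1-2)$.

\emph{Step 3: the quotient is nearly constant.} We use the following observation. Take a segment of length $R^{3/4}$ in the line, centered in $Q(R_1/2)$. Suppose that each of its points is within $2\sqrt R$ of a point where $|h|\le1+O(\epsilon)$. Then $|h|\le1+O(\epsilon)$ on the segment. To see this, approximate $h$ near the segment within $1/R$ by a Taylor polynomial of bounded degree. The maximum modulus $M$ of this polynomial on the segment satisfies $M\le1+O(\epsilon)+CR^{-1/4}M$.

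By (d), among $w$ consecutive integer translates in a nearly real coordinate there is one with $|f/g|\le1+O(\epsilon)$. The observation and \eqref{eq:h} extend this bound to all grid points of $Q(R_1/2)$ that have a nearly real coordinate.

Now take a grid line whose fixed coordinates are nearly real and bounded by $R_1/20$. Since $d\ge2$, the bound holds at all its grid points in $Q(R_1/2)$. Applying the observation horizontally and then vertically gives $|h|\le1+O(\epsilon)$ on the disc of radius $R_1/3$.

At a grid point nearest to $0$, conditions (a) and (e) give $f/g=\alpha+O(\epsilon)$ for some $|\alpha|=1$. On each line through this point, the Borel--Carath\'eodory inequality for $\bar\alpha h$ yields
\[
|h-\alpha|\lesssim\epsilon\quad\text{on the disc of radius }R_1/4.
\]
Passing from line to line at most $d$ times, we get this on all the lines of the previous paragraph, with the same $\alpha$.

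\emph{Step 4: the block norm.} Along each row of the block, with coordinate $x$, it follows that
\[
f-\alpha g=\sum_{p\ge0}c_p(4x/R_1)^pg+O(1/R),\qquad|c_p|\lesssim\epsilon.
\]
The coefficients depend on the row, but their bound does not. Each edge statistic of $(4x/R_1)^pg$ has standard deviation at most $5^{-p}$. So $\|f-\alpha\tilde g\|_{[0]}$ has $L^2$ norm $O(\epsilon)$ on the event (a)--(e).

Let $W_0$ be the radial projection of $f$ onto the ball of radius $\Lambda(L_0)$ for the block norm, and let $\sigma_0$ minimize $\|\sigma W_0-\tilde g\|_{[0]}$. The ball contains $\tilde g$ w.o.p., and then the projection does not increase the error. The failure of (a)--(e) contributes $O(\Lambda(L_0)^2/R)$ to the mean square error.
\end{proof}

\section{Synchronization}

Each block estimate has its own unknown frame. We first align $\lambda^d$ blocks with almost no loss of accuracy. We then use the edge statistics to compare the larger blocks more accurately than the smaller ones.

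\subsection{Alignment of blocks}

Suppose that we have local frames $\sigma_j$ and, for each bond $e=(j,j')$, a local observable $G_{jj'}=G_{j'j}^{-1}\in O(2)$. Put $T_e=\sigma_jG_{jj'}\sigma_{j'}^{-1}$. We say that the \emph{bond error} is at most $\eta$ if $\|T_e-I\|_2\le\eta$ for all $e$.

\begin{lemma}\label{lem:align}
In either setting of Lemma~\ref{lem:dep}, let $B$ be a box with between $\lambda$ and $2\lambda$ blocks on each side. Suppose the bond error is at most $\eta$, where $1/L\le\eta\le\lambda^{-d-2}$. Then there are observable $\rho_j\in O(2)$ and a frame $\sigma_B$, depending only on the frames and bonds in $B$, such that
\[
y_j=\sigma_B\rho_j\sigma_j^{-1}-I\qquad\text{and}\qquad\Omega_B=\avg_{j\in B}|y_j|^2
\]
satisfy
\begin{equation}\label{eq:omega}
\EE\Omega_B\prec\eta^2,\qquad\|\Omega_B\|_2\prec\lambda^{-d/2}\eta,\qquad\Big|\avg_{j\in B}y_j\Big|\le\Omega_B.
\end{equation}
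\end{lemma}

\begin{proof}
For $j,j'\in B$ choose a uniformly random block $o\in B$, and follow lattice approximations of the segments from $j$ to $o$ and from $o$ to $j'$. Let $\bar G_{jj'}$ be the average over $o$ of the product of the $G_e$ along this path. The mean number of uses of an oriented bond $e$ is
\[
p_{jj'}(e)\lesssim(1+\operatorname{dist}(j,e))^{1-d}+(1+\operatorname{dist}(j',e))^{1-d},
\]
with distances measured in blocks. Since $d\ge2$,
\begin{equation}\label{eq:flow}
\sum_ep_{jj'}(e)\lesssim\lambda,\qquad\sum_ep_{jj'}(e)^2\prec1,\qquad\avg_{j,j'}p_{jj'}(e)^2\prec\lambda^{-d}.
\end{equation}

Call $e$ large if $|T_e-I|>\theta:=\lambda^{d/2}\eta$. The expected number of large bonds is $O(1)$, so their number is $O_\prec(1)$ by Lemma~\ref{lem:dep}(ii). Put $\Delta_{jj'}=|\bar G_{jj'}-\sigma_j^{-1}\sigma_{j'}|$. Replace the large $T_e$ by $I$ and expand the products to first order. This gives
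\[
\Delta_{jj'}\lesssim\Big|\sum_ep_{jj'}(e)(T_e-I)\Big|+\sum_{e\text{ large}}p_{jj'}(e)|T_e-I|+\lambda^2\theta^2 .
\]
For orthogonal $T$, the symmetric part of $T-I$ is $-\frac12(T-I)^\top(T-I)$. Thus \eqref{eq:sym} gives $|\EE T_e-I|\le\eta^2$. By Lemma~\ref{lem:dep}(i) and \eqref{eq:flow}, the first term has $L^2$ norm $O_\prec(\eta)$. So has the second, by the Cauchy--Schwarz inequality over the large bonds. The third is at most $\eta$. Hence $\Psi=\avg\Delta_{jj'}^2$ satisfies $\EE\Psi\prec\eta^2$.

We also have $\Delta_{jj'}\lesssim\lambda\theta+\sum_{e\text{ large}}p_{jj'}(e)$. By \eqref{eq:flow} this gives $\Psi\prec\lambda^{-d}$, and therefore $\EE\Psi^2\prec\lambda^{-d}\eta^2$.

Let $(\rho_j)$ minimize $\avg|\bar G_{jj'}-\rho_j^{-1}\rho_{j'}|^2$. Then $\avg|\sigma_j\rho_j^{-1}-\sigma_{j'}\rho_{j'}^{-1}|^2\le4\Psi$. Choosing $\sigma_B$ to minimize $\Omega_B$, we get $\Omega_B\le4\Psi$. Minimality also makes $\avg y_j$ symmetric. It therefore equals $-\frac12\avg y_j^\top y_j$, which proves the last claim.
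\end{proof}

\subsection{Induction over scales}

We return to the limit model. Put
\[
\beta=\tfrac1{10},\qquad\lambda_i=\lfloor L_i^{\beta/(d+2)}\rfloor,\qquad L_{i+1}=\lambda_iL_i.
\]

\begin{definition}\label{def:scheme}
A \emph{scheme of depth $\ell$} consists, for each $0\le i\le\ell$, of observable functions $W_j$ and frames $\sigma_j$ on the $L_i$-blocks, and observable matrices $G_e\in O(2)$ on their bonds. All are local and given by translation invariant rules. Let $V^i$ equal $\sigma_jW_j$ on block $j$, and put $V^{-1}=\tilde g$. We require
\[
\|W_j\|_{[j]}\le\Lambda(L_i),\qquad\EE\|V^i-V^{i-1}\|_{[j]}^2\le L_i^{-2\beta},
\]
and a bond error of at most $L_i^{-\beta}\lambda_i^{-1/5}$.
\end{definition}

By $O(2)$-invariance, the edge statistics of every $V^i$ are centered, and the expectations of their brackets are multiples of $I$.

\begin{lemma}\label{lem:edge}
Given a scheme of depth $\ell$, write $L=L_\ell$ and $\lambda=\lambda_\ell$. Number the blocks of a tube $1,\dots,2\lambda$, and let $S_j,S'_j$ be the edge statistics of $V^\ell$ in its direction. If $L_0$ is large, the following hold with constants independent of $\ell$.
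\begin{enumerate}[(i)]
\item For fixed real unit vectors $b,b'$, the matrix $[\sum b_jS_j,\sum b'_jS'_j]$ has standard deviation $O_\prec(L^{-\beta})$.
\item Simultaneously for all $y_j\in\RR^{2\times2}$ we have $|\sum y_jS_j|^2\prec\sum|y_j|^2$, and likewise for $S'_j$.
\item There is $\mu\in[1/4,1/2]$ such that $(j'-j)\,\EE[S_j,S'_{j'}]=\big(\mu+O_\prec(1/(j'-j))\big)I$ for $j<j'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i_0$ be the largest index with $L_{i_0}\le\sqrt L$, or $-1$ if there is none. There are boundedly many levels $\max(i_0,0)\le i\le\ell$, and they all have $L_i\ge L^{1/3}$. So $\prec$ and ``negligible'' have the same meaning at all of them.

(i) Let $\mathcal B^i$ be the bracket formed from $V^i$. Within an $L_i$-tube, each of its two arguments is a combination of edge statistics of $L_i$-blocks, with a unit coefficient vector. By Lemma~\ref{lem:dep}, this argument is $O_\prec(1)$, and it differs from the one for $V^{i-1}$ by $O_\prec(L_i^{-\beta})$ in $L^2$.

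For $i>i_0$, the difference $\mathcal B^i-\mathcal B^{i-1}$ is thus an average over at least $L/L_i$ tubes of variables with $L^2$ norm $O_\prec(L_i^{-\beta})$. By Lemma~\ref{lem:dep}(i), its standard deviation is
\[
O_\prec\big(L_i^{-\beta}(L_i/L)^{1/2}\big)=O_\prec(L^{-\beta}).
\]
Finally, $\mathcal B^{i_0}$ is an average over at least $\sqrt L$ tubes, or over independent rows if $i_0=-1$. Hence
\begin{equation}\label{eq:old}
\mathcal B^{i_0}-\EE\mathcal B^{i_0}\prec L^{-1/4}.
\end{equation}

(ii) It suffices to treat scalar $y_j$. The expected Gram matrix of the $S_j(V^{i_0})$ has operator norm $O_\prec(1)$, by Lemma~\ref{lem:dep}(i). As in \eqref{eq:old}, its entries fluctuate by $O_\prec(L^{-1/4})$, and $\lambda\le L^{1/4}$. So the claim holds for $V^{i_0}$.

The vectors $S_j(V^\ell-V^{i_0})$ are $O_\prec(1)$ and have mean square $O_\prec(L_{i_0+1}^{-2\beta})=O_\prec(1/\lambda)$. By Lemma~\ref{lem:dep}(ii), the sum of their squared norms is $O_\prec(1)$. The Cauchy--Schwarz inequality finishes the proof.

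(iii) Lemma~\ref{lem:cov} gives this expansion at every level $i$, with some constant $\mu_i$. Put $\mu_{-1}=1/\pi$. In an $L_i$-tube, form the normalized edge statistics $S$ and $S'$ of two adjacent stretches of length $L_i^2$. Summing the expansion shows that
\[
\EE[S,S']=\big(2\log2\cdot\mu_i+O_\prec(1/L_i)\big)I
\]
for $V^i$. The same holds for $V^{i-1}$ with $\mu_{i-1}$, by the computation in Example~\ref{ex:edge} if $i=0$. By Lemma~\ref{lem:dep}(i), the two expectations differ by $O_\prec(L_i^{-\beta})$ at scale $L_i$. Thus $|\mu_i-\mu_{i-1}|\le L_i^{-\beta/2}$. The sum of these differences is small when $L_0$ is large.
\end{proof}

\begin{theorem}\label{thm:scheme}
Let $d\ge2$. If $L_0$ is large enough in terms of $d$, then the limit model admits a scheme of every depth.
\end{theorem}

\begin{proof}
At level zero use Proposition~\ref{prop:local}. If $j'$ follows $j$, let $G_{jj'}$ be a nearest orthogonal matrix to $[S_j(W_j),S'_{j'}(W_{j'})]$. By Example~\ref{ex:edge}, the bond error is $O_\prec(L_0^{-1/5})$, which suffices.

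Suppose a scheme of depth $\ell$ is given. Write $L=L_\ell$, $\lambda=\lambda_\ell$ and $\eta=L^{-\beta}$. On each $\lambda L$-block $B$ apply Lemma~\ref{lem:align}, with bond error $\eta\lambda^{-1/5}$.

\emph{The new functions.} Piece together the $\rho_jW_j$, and let $W_B$ be the radial projection of the result onto the ball of radius $\Lambda(\lambda L)$. Its frame is $\sigma_B$. Before projection, the aligned function equals $(I+y_j)V^\ell$ on block $j$. Lemma~\ref{lem:dep}(ii) gives
\[
\|V^\ell\|_{[B]}\le(\log L)^C\Lambda(L)\le\Lambda(\lambda L)\quad\text{w.o.p.},
\]
and then the projection does not increase the distance to $V^\ell$. By Lemma~\ref{lem:edge}(ii), $\|V^{\ell+1}-V^\ell\|_{[B]}^2\prec\Omega_B$. The expectation is $O_\prec(\eta^2\lambda^{-2/5})$, which is less than $(\lambda L)^{-2\beta}$.

\emph{The new bonds.} Let $B'$ follow $B$. Their union consists of $\lambda^{d-1}$ tubes, indexed by $t$. In each tube let $1\le j\le\lambda<j'\le2\lambda$. Define $G_{BB'}$ as a nearest orthogonal matrix to the observable
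\[
M=\avg_t\avg_{j,j'}\,(j'-j)\,[S_j(\rho_jW_j),S'_{j'}(\rho_{j'}W_{j'})].
\]
The factor $j'-j$ gives all pairs nearly the same mean, by Lemma~\ref{lem:edge}(iii). This will cancel the alignment errors to first order. We have
\begin{equation}\label{eq:M}
\sigma_BM\sigma_{B'}^{-1}=\avg_t\avg_{j,j'}\,(j'-j)(I+y_j)[S_j,S'_{j'}](I+y_{j'})^\top .
\end{equation}
We expand in the $y$'s. The kernel $(j'-j)/\lambda$ is a sum of two products of bounded sequences, so Lemma~\ref{lem:edge} applies to each term.

The term without $y$ has mean $\mu'I$, where $\mu'=\mu+O_\prec(1/\lambda)\ge1/5$. In each tube its standard deviation is $O_\prec(\eta)$. By Lemma~\ref{lem:dep}(i), averaging over the tubes reduces this to $O_\prec(\lambda^{-1/2}\eta)$.

The term containing both $y_j$ and $y_{j'}$ is $O_\prec(\Omega_B+\Omega_{B'})$, by Lemma~\ref{lem:edge}(ii). By \eqref{eq:omega}, its $L^2$ norm is $O_\prec(\eta/\lambda)$.

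The term containing only $y_j$ is $\avg_t\avg_jy_jK_j$, where
\[
K_j=\avg_{j'}\,(j'-j)[S_j,S'_{j'}],\qquad\EE K_j=\big(\mu+O_\prec(1/\lambda)\big)I.
\]
The last inequality in \eqref{eq:omega} gives
\[
\avg_t\avg_jy_j\,\EE K_j\prec\Omega_B+\Omega_B^{1/2}/\lambda,
\]
which has $L^2$ norm $O_\prec(\eta/\lambda)$. The rest of this term is at most $(\Omega_B\Theta)^{1/2}$, where
\[
\Theta=\avg_t\Theta_t,\qquad\Theta_t=\avg_j|K_j-\EE K_j|^2 .
\]
Write $K_j=\sqrt\lambda\,[S_j,U_1-(j/\lambda)U_0]$, with $U_p=\lambda^{-1/2}\sum_{j'}(j'/\lambda)^pS'_{j'}$. Lemma~\ref{lem:edge}(i) gives $\EE\Theta_t\prec\lambda\eta^2$. Lemma~\ref{lem:edge}(ii) and duality give $\sum_j|[S_j,U_p]|^2\prec|U_p|^2\prec1$, so $\Theta_t\prec1$. Hence $\EE\Theta_t^2\prec\lambda\eta^2$. Since $\Theta_t$ is local to its tube,
\[
\|\Theta\|_2\prec\lambda\eta^2+\lambda^{(2-d)/2}\eta\lesssim\eta.
\]
It follows that
\[
\|(\Omega_B\Theta)^{1/2}\|_2\le\|\Omega_B\|_2^{1/2}\|\Theta\|_2^{1/2}\prec\lambda^{-d/4}\eta.
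\]
The term containing only $y_{j'}$ is treated in the same way.

Altogether, \eqref{eq:M} differs from $\mu'I$ by $O_\prec(\lambda^{-1/2}\eta)$ in $L^2$. The new bond error is therefore
\[
O_\prec(\lambda^{-1/2}\eta)=O_\prec\big(L_{\ell+1}^{-\beta}\lambda^{-2/5}\big).
\]
Since $\lambda_{\ell+1}\le\lambda^{3/2}$, this is at most $L_{\ell+1}^{-\beta}\lambda_{\ell+1}^{-1/5}$ for large $L$. No constant in this step depends on $\ell$, so one lower bound on $L_0$ serves for all levels.
\end{proof}

\section{Parameter Estimation}

\subsection{Equal variances}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, let the coefficients be i.i.d.\ $N(0,m^{-d})$, and let the noises be Gaussian with known $\varsigma\in[0,1]$. There are $c,C>0$, depending only on $d$, such that for all $m\ge2$ and $n\ge1$,
\[
\exp\big(-5(n/m)^d\big)\le\mathcal R(m,n)\le C\big((m/n)^c+m^{-c}\big).
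\]
In particular, if $m\to\infty$ and $n=n(m)$, then $\mathcal R(m,n)\to0$ if and only if $n/m\to\infty$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $L_0$ be the largest even integer with $L_0\le m^{c_1}$ and $2H^2m\le n$. Since $\mathcal R\le1$, we may assume that $L_0$ is large. Then $L_0\gtrsim\min((n/m)^c,m^{c_1})$.

Take the scheme of Theorem~\ref{thm:scheme} up to the last level with $L=L_\ell\le m^{c_1}$, so that $L\ge m^{c_1/2}$. Summing its increments, we see that the mean square of $V^\ell-g$, averaged over the integer points of a block, is $O(L_0^{-2\beta})$. Apply the same rules in the finite model, to the $L$-blocks in a slab $\mathcal S_i$. By Lemma~\ref{lem:transfer}, this mean square is $O(L_0^{-2\beta}+m^{-c})$ and the bond error is $O(L^{-\beta})$.

The remaining scales need no further gain in accuracy. Fix $c_*=c_1\beta/(4d+8)$. Group the blocks into cubes $B$ with $\lambda_*$ blocks on a side. Apply Lemma~\ref{lem:align} to each cube and to each union of two adjacent cubes $B,B'$. Choose $\alpha\in O(2)$ to minimize
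\[
\avg_{j\in B}|\alpha\rho_j^B-\rho_j^{B\cup B'}|^2,
\]
choose $\alpha'$ likewise for $B'$, and put $G_{BB'}=\alpha^{-1}\alpha'$. The triangle inequality gives
\[
|\sigma_BG_{BB'}\sigma_{B'}^{-1}-I|^2\lesssim\Omega_B+\Omega_{B'}+\Omega_{B\cup B'}.
\]
Thus the bond error grows only by a factor $m^{o(1)}$.

After boundedly many repetitions, the blocks have side between $m/\lambda_*^3$ and $m/\lambda_*^2$. We align these last blocks by multiplying the $G_e$ along shortest paths from a corner. The error is at most $\lambda_*^3L^{-\beta}m^{o(1)}\le m^{-c}$.

Let $A=\{u\in\ZZ^d:0<|u_k|<m/2\text{ for all }k\}$ and $A_i=\{u\in A:u_i>0\}$. The last blocks cover all but a fraction $O(1/\lambda_*)$ of $A_i$. Compose the alignments, apply them to the $W_j$, and extend by zero. We obtain observable functions $W^{(1)},W^{(2)}$ with
\[
\EE\min_{\sigma\in O(2)}\avg_{A_i}|\sigma W^{(i)}-g|^2\lesssim\Delta:=L_0^{-2\beta}+m^{-c}.
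\]

It remains to fix the global phase. Among the functions $\hat g$ on $A$ with $\hat g(-u)=\overline{\hat g(u)}$, choose one that minimizes $\sum_{i=1}^2\min_\sigma\avg_{A_i}|\sigma W^{(i)}-\hat g|^2$. There are then random $s_1,s_2\in O(2)$ with
\[
\EE\avg_{A_i}|\hat g-s_ig|^2\lesssim\Delta.
\]
So $s_1g$ is close to $s_2g$ on $A_1\cap A_2$, and close to $Js_2Jg$ on $A_1\cap(-A_2)$. On each of these sets the values of $g$ are i.i.d.\ standard complex Gaussians. Their empirical second moment matrix is at least $I/4$ with probability $1-O(m^{-d})$. Hence
\[
\EE|s_1-s_2|^2+\EE|s_1-Js_2J|^2\lesssim\Delta.
\]
It follows that $s_1$ is within mean square distance $O(\Delta)$ of the set $\{\pm I,\pm J\}$. These four matrices turn $g$ into the transfer functions of $\pm a$ and $\pm a'$. The set $A$ omits a fraction $O(1/m)$ of the frequencies. By Parseval's identity, the real estimator
\[
\hat a_k=m^{-d}\sum_{u\in A}\hat g(u)\,\ee\big(-(k-q/2)\cdot u/m\big)
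\]
has risk $O(\Delta)$.

\emph{Lower bound.} Adding noise cannot help, so let $\varsigma=0$. Let $\Sigma_a$ be the covariance matrix of $X$ given $a$. Each of its eigenvalues is an average of $F$, weighted by the squared Fourier transform of a unit eigenvector. These weights sum to the constant $n^d$. Jensen's inequality therefore gives $\log\det\Sigma_a\ge n^d\avg\log F$, the average being over a period.

One real component of $g(u)$ has variance at least $1/2$. Hence $\EE\log F(u)\ge\EE\log(Z_0^2/2)>-2$. Each $X_t$ has unconditional variance one, so the mutual information satisfies
\[
I(a;X)\le-\tfrac12\EE\log\det\Sigma_a\le n^d.
\]
Revealing which of the four symmetries attains the minimum in \eqref{eq:risk} adds at most $\log4$. The Gaussian rate distortion bound now gives
\[
\tfrac12m^d\log(1/\mathcal R)\le n^d+\log4\le\tfrac52n^d.\qedhere
\]
\end{proof}

\subsection{Tapered variances}

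The gain in Theorem~\ref{thm:scheme} comes from the jump of the coefficient variances at the boundary of $[0,q]$. In the plane, the conclusion of Theorem~\ref{thm:main} can fail without it. The proof uses a slowly varying phase, as in Pfister's proof \cite{Pfister} of the Mermin--Wagner theorem.

\begin{theorem}\label{thm:taper}
Let $d=2$ and fix $\varsigma>0$. Let $s\colon\RR^2\to\RR$ be Lipschitz, vanish outside $[-1/2,1/2]^2$ and satisfy $\int s^2=1$. Suppose that $a_k=s_k\xi_k$, where $s_k=m^{-1}s((k-q/2)/m)$ and the $\xi_k$ are i.i.d.\ standard Gaussians. If $m\to\infty$ and $n^2=o(m^2\log m)$, then the risk \eqref{eq:risk} tends to $1$, the limiting risk of the zero estimator.
\end{theorem}

\begin{proof}
Here constants may depend on $s$ and $\varsigma$. Write $\theta_a(x)=\sum a_k\ee(k\cdot x)$ for $x\in(\RR/\ZZ)^2$. If $\hat a$ is a multiple of a unit vector $v$, its loss is at least $|a|^2-\langle v,a\rangle^2-\langle v',a\rangle^2$. The conditional expectation of either squared inner product is at most $|\EE[aa^\top\mid X]|$. By Parseval's identity and bounded convergence, it therefore suffices to show, for almost all $x_0,x_1$, that
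\[
\varphi(X):=\EE\big[\theta_a(x_0)\overline{\theta_a(x_1)}\mid X\big]\longrightarrow0\quad\text{in }L^2.
\]

Assume $2x_0\ne0$ and $x_1\ne\pm x_0$. Let $\psi_0$ equal $\pi$ for $|x|\le m^{-1/2}$, vanish for $|x|\ge m^{-1/4}$, and be affine in $\log|x|$ in between. The function $\psi(x)=\psi_0(x-x_0)-\psi_0(x+x_0)$ is odd. For large $m$,
\[
\psi(x_0)=\pi,\qquad\psi(x_1)=0,\qquad|\nabla\psi|\lesssim\sqrt m,\qquad\int|\nabla\psi|^2\lesssim1/\log m.
\]
Let $U$ be convolution with the Fourier coefficients $u_t$ of $e^{i\psi}$. It is a real orthogonal operator on $\ell^2(\ZZ^2)$. Extend $\xi$ to white noise on $\ZZ^2$ and put $b_k=s_k(U\xi)_k$. Then $b$ has the same law as $a$, while $Ua$ has the same autocovariances as $a$.

Since $\sum_k|s_{k+t}-s_k|^2\lesssim|t|^2/m^2$, we have
\[
\EE|b-Ua|^2\lesssim m^{-2}\sum_t|t|^2u_t^2\lesssim\frac1{m^2\log m}.
\]
The variables $\theta_a(x),\theta_b(x)$ are jointly Gaussian with bounded variances. So the Cauchy--Schwarz inequality gives
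\[
\EE|\gamma_a-\gamma_b|^2=\EE\int\big(|\theta_{Ua}|^2-|\theta_b|^2\big)^2\lesssim\frac1{m^2\log m}.
\]
The covariance matrices of the data under $a$ and $b$ are at least $\varsigma^2I$, and they differ by at most $n|\gamma_a-\gamma_b|$ in Frobenius norm. By Pinsker's inequality, their laws have expected total variation distance $O(n/(m\sqrt{\log m}))=o(1)$. We can thus couple data $X$ from $a$ and $X'$ from $b$ so that $X=X'$ with probability $1-o(1)$.

The same bound on differences of $s_k$ gives $\int|x|^2|\sum s_k\ee(k\cdot x)|^2dx\lesssim m^{-2}$. Together with $|\nabla\psi|\lesssim\sqrt m$, this yields
\[
\|\theta_b(x)-e^{i\psi(x)}\theta_a(x)\|_2\lesssim m^{-1/2}\quad\text{for every }x.
\]
All the variables below have bounded moments of every order, and $(b,X')$ has the law of $(a,X)$. Hence
\[
\EE|\varphi(X)|^2=\EE\Big[\overline{\varphi(X')}\,\theta_b(x_0)\overline{\theta_b(x_1)}\Big]=-\EE\Big[\overline{\varphi(X)}\,\theta_a(x_0)\overline{\theta_a(x_1)}\Big]+o(1).
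\]
The right side equals $-\EE|\varphi(X)|^2+o(1)$, which proves the claim.
\end{proof}

\begin{remark}
The upper bound in Theorem~\ref{thm:main} is an average over the coefficients. By Markov's inequality it yields a guarantee for most filters, but it gives none for a prescribed filter. The exponent $c$ is small, and we have not analyzed the running time. We do not know the exact decay of $\mathcal R$ in $n/m$, or whether a sample size of order $m^2\log m$ suffices in the tapered planar model.
\end{remark}

\end{document}
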